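# How Accurate Must the Purifying Distribution Be? Sharp Tolerances for the Functional ANOVA near Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Purification makes the effects of an additive model identifiable once a weighting of the inputs is chosen. We determine how accurate that weighting must be. We consider $d$ features with finitely many bins, models with interactions of any order, and weights within a factor $1\pm\epsilon$ of a product distribution in every cell. There are two sharp thresholds as $d\to\infty$. Every model that is monotone in a binary feature keeps a monotone main effect in that feature up to $\epsilon=(2+o(1))2^{-d/2}$, and no further. The main effects of all bounded models stay accurate if and only if $\epsilon=o(\beta^d)$, where $\beta=5^{3/8}/2\approx0.914$. The second threshold comes from a formula for the worst-case error that holds for all $d\ge2$ and $\epsilon<1/4$ and is exact up to a constant factor in $\epsilon$. Finally, learning the sign of a main effect of a known, bounded model on $d$ bits can take $d^{(1-o(1))d}$ samples, even when the data distribution is polynomially close to uniform.

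## 1 Motivation

Lengerich, Tan, Chang, Hooker and Caruana [1] rewrite a piecewise-constant model as

$$F(x)=f_\emptyset+\sum_k f_k(x_k)+\sum_{k<l}f_{kl}(x_k,x_l)+\cdots,$$

where every one-dimensional slice of every term has weighted mean zero. Their experiments show that the weighting can change both the size and the sign of an effect, and they identify better density estimation as the way forward. We ask how far that route can lead.

### 1.1 An AND of Four Bits

Let $x\in\{-1,1\}^4$, and let $F$ equal $1$ when all four bits equal $1$ and $0$ otherwise. Turning on $x_1$ never lowers $F$. Under uniform weights the main effect agrees: $f_1(1)-f_1(-1)=0.125$.

Now let each of the other bits independently copy $X_1$ with probability $0.9$. All four bits are still fair, but purification gives $f_1(1)-f_1(-1)=-0.115$ (Section 3.2). The main effect points down although the model never does.

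### 1.2 Small Errors in the Weights

That example uses strong dependence. Suppose instead that each cell probability is within a factor $1\pm\epsilon$ of a product distribution. The intercept of a bounded model then moves by $O(\epsilon)$. The first-order change in every other effect is also $O(\epsilon)$, whatever $d$ is.

Higher-order changes behave differently. Purification passes mass down through many tables, and each table has its own weighting error. We compute the rate at which these errors compound.

### 1.3 Contributions

Our three results concern finitely many bins and weights near a product distribution. The worst case is taken over models with interactions of any order.

- We find the error at which the main effect of a binary feature can first contradict a monotone model. It is $(2+o(1))2^{-d/2}$, and a single leaf attains it (Theorem 1).
- We give upper and lower bounds on the error of a main effect that match up to a constant factor in $\epsilon$ (Theorem 2). They place the threshold for accuracy at $(5^{3/8}/2)^d$. The upper bound is independent of the number of bins, and the lower bound uses only fair bits.
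- We show that every estimator needs $d^{(1-o(1))d}$ samples in the worst case to find the sign of a main effect, even for nearly uniform data on $d$ bits (Corollary 2.3).

## 2 Related Work

The functional ANOVA for dependent features goes back to Stone [2] and Hooker [3]. The closest quantitative result that we know is Stone's inequality, as extended by Chastaing, Gamboa and Prieur [4, Lemma 1]. In our setting it compares the squared norms of the effects with that of the model, with constant $(1-O(\sqrt\epsilon))^{2^d-1}$. This is dimension-free once $\epsilon=O(4^{-d})$. It gives no lower bound on the precision required.

Ferrere and coauthors describe the spaces of pure effects by dividing a product basis by marginal densities, for Boolean, categorical and continuous features [5, 6, 7]. Lemma 1 below is their representation in operator form. Bénard [8] bounds the error caused by averaging a density over the cells of a tree, with constants left unspecified in the statement. Hart and Gremaud [9] study the robustness of Sobol' indices to changes in the density. To our knowledge, no earlier work finds the sharp dependence on $d$.

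Main effects inherit monotonicity when the features are independent; see Borgonovo, Morris and Plischke [10]. Hu, Aramideh, Chen and Nair [11] purify monotone boosted trees and point out that dependence removes this guarantee. Theorem 1 measures how much dependence it takes.

Our upper bounds use a standard method for Schur multipliers: factor a map through Hilbert space contractions, then take tensor products. Our constant $\sqrt{\kappa_2}=2/\sqrt3$ is the known Schur norm of the $2\times2$ triangular pattern [12]. The one-coordinate optimization in our lower bound also gives the geometric entanglement of the W state [13]. The new steps are norms that control every term arising in purification, and a construction that prevents those terms from cancelling.

## 3 Functional ANOVA with Perturbed Weights

Let $\mu$ be a product distribution with full support on a finite set $\Omega=\Omega_1\times\cdots\times\Omega_d$. Expectations, norms and the bilinear form $\langle f,g\rangle=\mathbb E[fg]$ refer to $\mu$. Let $\mathbb E_k$ average out coordinate $k$. For a set $u$ of features, put

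$$g_{[u]}=\mathbb E[g\mid X_u],\qquad P_u=\prod_{k\in u}(I-\mathbb E_k)\prod_{k\notin u}\mathbb E_k .$$

The $P_u$ are mutually orthogonal projections that sum to $I$.

A *weight* is a function $w>0$ on $\Omega$. It stands for the distribution proportional to $w\mu$, and its *error* is $\|w-1\|_\infty$.

**Definition 1.** The *pure effects* of $F$ under $w$ are the functions $f_u^w(x_u)$ such that $F=\sum_uf_u^w$ and $\mathbb E_k[f_u^w\,w_{[u]}]=0$ for all $k\in u$.

These are the zero-mean slice conditions of [1]. For $w=1$ the pure effects are $P_uF$. All our results concern this exact decomposition, so they do not depend on the algorithm that computes it.

### 3.1 Expansion in the Error

**Lemma 1.** *For complex $w$ with $\operatorname{Re}w>0$, the operator $A=\sum_uw_{[u]}^{-1}P_u$ is invertible, and $f_u^w=w_{[u]}^{-1}P_uA^{-1}F$.*

*Proof.* Definition 1 says that $f_u^w=w_{[u]}^{-1}P_ug$ for some $g$ with $Ag=F$. Suppose $Ag=0$ and $g\neq0$. Take a maximal $u$ with $P_ug\ne0$, and pair $Ag$ with the conjugate of $P_ug$. Terms indexed by $v\not\supseteq u$ vanish. This leaves $\mathbb E[|P_ug|^2/w_{[u]}]=0$, which is impossible because the real part is positive. ∎

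Write $w=1-h$. The transpose of $A$ is $I+\sum_{m\ge1}S_m$, where

$$S_mg=\sum_vP_v\big[h_{[v]}^m\,g\big].$$

For a test function $\gamma(x_u)$ we have $\langle f_u^w,\gamma\rangle=\langle F,K\rangle$, with $K=(A^\top)^{-1}P_u[\gamma/w_{[u]}]$. By Lemma 1, $K$ is holomorphic on $\|h\|_\infty<1$. It is therefore the sum of its homogeneous parts there. The Neumann series gives the part of degree $j$:

$$K_j=\sum_{\substack{r\ge0,\ m_0\ge0,\ m_1,\dots,m_r\ge1\\ m_0+\cdots+m_r=j}}(-1)^r\,S_{m_r}\cdots S_{m_1}P_u\big[h_{[u]}^{m_0}\gamma\big].\tag{1}$$

This sum has $2^j$ terms.

### 3.2 The Main Effect of a Binary Feature

Suppose $x_1$ takes two values. Let $\xi(x_1)$ be increasing, with mean $0$ and variance $1$. The *slope*

$$\sigma(F,w)=\langle f_1^w,\xi\rangle$$

is a positive multiple of the increment of $f_1^w$. For $v\subseteq\{2,\dots,d\}$, put $q_v=\mathbb E_1[\xi^2/w_{[v\cup\{1\}]}]$.

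**Lemma 2.** *We have $\sigma(F,w)=\mathbb E[F\xi\psi]$, where $\psi(x_2,\dots,x_d)$ is the unique solution of*

$$\mathbb E\psi=1,\qquad P_v[q_v\psi]=0\quad\text{for all }\emptyset\ne v\subseteq\{2,\dots,d\}.\tag{2}$$

*Proof.* We have $(I-\mathbb E_1)g=\xi\,\mathbb E_1[\xi g]$. So for any $\varphi(x_2,\dots,x_d)$,

$$A^\top(\xi\varphi)=\xi\sum_vP_v[q_v\varphi].$$

Thus $A^\top$ restricts to a bijection on functions of the form $\xi\varphi$. Since $P_{\{1\}}[\xi/w_{[\{1\}]}]=q_\emptyset\xi$, the equation defining $K=\xi\psi$ is (2). ∎

The slope is thus an average of the increments of $F$, with weights $\psi$ that may be negative. Every model that is nondecreasing in $x_1$ has a nonnegative slope exactly when $\psi\ge0$.

In Section 1.1, $w=\prod_{k=2}^4(1+\tau x_1x_k)$ with $\tau=0.8$. Here $q_v$ is proportional to $\prod_{k\in v}(1+\tau x_k)+\prod_{k\in v}(1-\tau x_k)$, and (2) is solved by

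$$\psi=1-\tau^2(x_2x_3+x_2x_4+x_3x_4).$$

The main effect of the AND therefore has increment $(1-3\tau^2)/8$.

## 4 Tolerance for the Sign of an Effect

Call $\epsilon$ *safe* in dimension $d$ if $f_1^w$ is nondecreasing whenever $x_1$ is binary, $F$ is nondecreasing in $x_1$, and $w$ has error at most $\epsilon$. This must hold for all finite bins of the other features and all product distributions $\mu$. Let $\epsilon_d^*$ be the supremum of the safe values in $[0,1)$.

**Theorem 1.** *As $d\to\infty$,*

$$\epsilon_d^*=(2+o(1))\,2^{-d/2}.$$

*The following example attains this bound. Let $\mu$ be uniform on $\{-1,1\}\times\{-d^2,\dots,d^2\}^{d-1}$, fix $a>2$, and set*

$$F=\mathbf 1\{x_1=1,\ x_2=\cdots=x_d=0\},\qquad w=1-a\,2^{-d/2}\,x_1\cos\Big(\frac\pi2\sum_{k\ge2}\operatorname{sgn}x_k\Big).$$

*Then $f_1^w$ is strictly decreasing for all large $d$.*

The proof is in Appendix A.3. The leaf in this example has small probability, so its reversed effect is also small. Large errors begin at a different threshold.

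## 5 Tolerance for the Size of an Effect

Let $\Delta_n(\epsilon)$ be the supremum of $\|f_1^w-P_{\{1\}}F\|_2$ in dimension $d=n+1$. The supremum runs over all finite bins, product distributions $\mu$, models with $\|F\|_2\le1$, and weights of error at most $\epsilon$. Define

$$\kappa_j=\frac{j^j}{(j+1)^{j-1}},\qquad \Phi_n(\epsilon)=\max_{j\ge1}\ \epsilon^j\kappa_j^{n/2}.$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $0<\epsilon<1/4$,*

$$\Phi_n(c\epsilon)\ \le\ \Delta_n(\epsilon)\ \le\ \Phi_n(4\epsilon).$$

*The lower bound holds already for the change in slope of a model with $|F|\le1$ on fair bits. The upper bound extends to every set $u$ of features:*

$$\|f_u^w-P_uF\|_2\le\Phi_{d-|u|}(4\epsilon)\,\|F\|_2.$$

The theorem and its corollaries are proved in Appendices A.4 and A.5.

### 5.1 The Threshold

The $j$th term of $\Phi_n$ reaches $1$ at $\epsilon=\big(\kappa_j^{-1/(2j)}\big)^n$. The fourth term gets there first.

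| $j$ | 1 | 2 | 3 | **4** | 5 | 6 |
|---|---|---|---|---|---|---|
| $\kappa_j$ | 1 | 1.333 | 1.688 | **2.048** | 2.411 | 2.776 |
| $\kappa_j^{-1/(2j)}$ | 1 | 0.9306 | 0.9165 | **0.9143** | 0.9157 | 0.9184 |

**Corollary 2.1.** *Let $\beta=\kappa_4^{-1/8}=5^{3/8}/2$. For fixed $a>0$,*

$$(a/48)^4-o(1)\ \le\ \Delta_n(a\beta^n)\ \le\ (2a)^4+o(1).$$

*Hence $\Delta_n(\epsilon_n)\to0$ if and only if $\epsilon_n=o(\beta^n)$. The same holds if we restrict to fair bits and $|F|\le1$. If $\epsilon_n/\beta^n\to\infty$, there are $\{0,1\}$-valued models on fair bits, nondecreasing in $x_1$, whose slopes tend to $-\infty$ under weights of error at most $\epsilon_n$.*

The theorem also gives the rate on either side of the threshold.

**Corollary 2.2.** *For fixed $\lambda>0$,*

$$\frac1n\log\Delta_n(e^{-\lambda n})\ \longrightarrow\ \max_{j\ge1}\Big(\frac12\log\kappa_j-j\lambda\Big).$$

*If $\epsilon\to0$ and $\log(1/\epsilon)=o(n)$, then*

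$$\Delta_n(\epsilon)=\Big(\frac{(1+o(1))\,n}{2e^2\log(1/\epsilon)}\Big)^{n/2}.$$

### 5.2 Limits on Estimating $w$

The next bound applies to every estimator, including those that never form a density.

**Corollary 2.3.** *Let $\epsilon<1/4$, and suppose $\Phi=\Phi_n(c\epsilon)\ge2/\epsilon$. On $d=n+2$ fair bits there are a model with $|F|\le1$ and two weights of error at most $3\epsilon$ under which its slopes are $+1$ and $-1$. Any procedure that knows $F$ and reports the correct sign with probability at least $2/3$ under both distributions needs at least $\Phi^2/54$ independent samples.*

For $\epsilon=d^{-a}$ with any fixed $a>0$, this is $d^{(1-o(1))d}$ samples. The whole table has only $2^d$ cells.

## 6 Discussion

### 6.1 Derivatives Miss Both Thresholds

Since $\kappa_1=1$, the first-order change of every effect at a product distribution is bounded independently of $d$. The sign threshold comes from the second-order term, and the size threshold comes from the fourth-order term. A robustness check that differentiates once in the weights at $w=1$ detects neither.

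### 6.2 Shallow Models

If $F$ depends only on a set $U$ of features, its pure effects depend only on $w_{[U]}$, whose error is no larger than that of $w$. By linearity, the upper bound of Theorem 2 applies to a tree leaf by leaf, with the depth in place of $d$.

Our lower bounds use models that depend jointly on all $d$ features. They do not show instability for the pairwise models in the experiments of [1]. They limit the extension of purification to arbitrary piecewise-constant models. The thresholds are asymptotic, and the constant $c$ from our proof is very small.

## 7 Conclusions and Future Work

Near a product distribution on finite bins, purification of unrestricted models needs exponentially accurate weights. The tolerance is $(2+o(1))2^{-d/2}$ for preserving monotonicity in a binary feature, and of order $(5^{3/8}/2)^d$ for accuracy.

Two questions remain open. The example in Theorem 1 uses many bins, and for fair bits we know only that the sign threshold lies between these two rates, up to constant factors. We also do not know the sharp tolerances around strongly dependent distributions.

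## References

1. B. Lengerich, S. Tan, C.-H. Chang, G. Hooker, R. Caruana. Purifying interaction effects with the functional ANOVA: an efficient algorithm for recovering identifiable additive models. AISTATS, 2020. arXiv:1911.04974.
2. C. J. Stone. The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* 22, 1994.
3. G. Hooker. Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. *J. Comput. Graph. Statist.* 16, 2007.
4. G. Chastaing, F. Gamboa, C. Prieur. Generalized Hoeffding–Sobol decomposition for dependent variables: application to sensitivity analysis. *Electron. J. Statist.* 6, 2012.
5. B. Ferrere, N. Bousquet, F. Gamboa, J.-M. Loubes, J. Muré. Fourier analysis on the Boolean hypercube via Hoeffding functional decomposition. arXiv:2510.07088.
6. B. Ferrere, N. Bousquet, F. Gamboa, J.-M. Loubes, J. Muré. Exact functional ANOVA decomposition for categorical inputs models. arXiv:2603.02673.
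7. B. Ferrere, N. Bousquet, F. Gamboa, J.-M. Loubes. A structural characterization of generalized functional ANOVA. arXiv:2605.18422.
8. C. Bénard. Tree ensemble explainability through the Hoeffding functional decomposition and TreeHFD algorithm. NeurIPS, 2025. arXiv:2510.24815.
9. J. Hart, P. Gremaud. Robustness of the Sobol' indices to distributional uncertainty. arXiv:1803.11249.
10. E. Borgonovo, M. D. Morris, E. Plischke. Functional ANOVA with multiple distributions: implications for the sensitivity analysis of computer experiments. arXiv:1801.05186.
11. L. Hu, S. Aramideh, J. Chen, V. N. Nair. Monotone tree-based GAMI models by adapting XGBoost. arXiv:2309.02426.
12. R. H. Levene. Norms of idempotent Schur multipliers. arXiv:1302.4849.
13. T.-C. Wei, P. M. Goldbart. Geometric measure of entanglement and applications to bipartite and multipartite quantum states. *Phys. Rev. A* 68, 2003.
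14. I. P. Natanson. *Constructive Function Theory*, Vol. I. Ungar, 1964.

## Appendix A: Analysis

The sequence $\kappa_j$ is increasing, since its logarithmic derivative is $2/(j+1)-\log(1+1/j)>0$. From $\kappa_j=(j+1)(1+1/j)^{-j}$ we also get

$$\frac{j+1}e\le\kappa_j\le\frac{j+1}2,\qquad \frac{\kappa_l}{\kappa_j}\le\frac lj\quad(l\ge j).\tag{3}$$

For $j\ge2$ and $b=\lceil\log_2j\rceil$, we have $\kappa_j\le2^b$ and $b^2/2\le2^{b-1}+1\le j$. Hence

$$\kappa_j^{b/2}\le2^j.\tag{4}$$

We use the symmetric bilinear product $f\diamond g=\sum_vP_v[f_{[v]}g_{[v]}]$. On products of one-variable functions it acts in each coordinate by

$$f_k\diamond g_k=f_kg_k-\big(\mathbb E[f_kg_k]-\mathbb Ef_k\,\mathbb Eg_k\big).\tag{5}$$

On fair bits this is subset convolution: multiply the multilinear polynomials and set each $x_k^2$ to zero. There it is associative, with unit $1$.

The upper bounds rest on an estimate for each term of (1).

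**Lemma 3.** *Let $\|h\|_\infty\le1$, $g=P_ug$, $n=d-|u|$ and $m_1+\cdots+m_r=j\ge1$. Put $T=S_{m_r}\cdots S_{m_1}g$. Then:*

*(a) $\|T\|_2\le\kappa_j^{n/2}\|g\|_2$.*

*(b) For every value $x^*$ of the coordinates outside $u$, $\ \|T(\cdot,x^*)\|_2\le1.97^{\,n\max(j,3)/2}\,\|g\|_2$.*

For the lower bounds, take $n+1$ fair bits with $n\ge1$ and a model with $|F|\le1$. Define

$$R(h)=(1-\mathbb Eh)\big(\sigma(F,1-h)-\sigma(F,1)\big),$$

and let $R_j$ be its part of degree $j$. By (1) and Lemma 3(a), for $\|h\|_\infty\le1$,

$$|R_j(h)|\le(2^j+2^{j-1})\kappa_j^{n/2}\le3^j\kappa_j^{n/2}.\tag{6}$$

**Lemma 4.** *If $1\le j\le2^n$, there are real $F$ and $h$, both bounded by $1$ in absolute value, with $|R_j(h)|\ge48^{-j}\kappa_j^{n/2}$.*

### A.1 Proof of Lemma 3

**Factorization.** Replace the $j$ copies of $h$ by $h_1,\dots,h_j$, in the order in which they are applied. Then $T$ is multilinear in $(h_1,\dots,h_j,g)$.

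Suppose first that all these functions are products of one-variable functions, with the factors of $g$ centered on $u$ and equal to $1$ elsewhere. Each $S_m$ then acts in each coordinate by a map of the form

$$\varphi\mapsto(\mathbb Eh_1)\cdots(\mathbb Eh_m)\,\mathbb E\varphi+(I-\mathbb E)(h_1\cdots h_m\varphi).\tag{7}$$

We carry out these maps in $j$ steps. Call the steps $m_1,\ m_1+m_2,\ \dots,\ j$ *checkpoints*. Put $e_l=0$ if $l$ is a checkpoint and $e_l=1$ otherwise.

- For a coordinate in $u$, the state is one function, initially the factor of $g$. Step $l$ multiplies it by the factor of $h_l$, and centers it if $l$ is a checkpoint. This agrees with (7), because each block starts with mean zero.
- For a coordinate outside $u$, the state is a pair of functions $(z,s)$, initially $(1,0)$. Step $l$ multiplies both by the factor of $h_l$ and then applies
$$V_l(z,s)=\big(\mathbb Ez,\ (I-\mathbb E)(z+s)+e_l\,\mathbb Es\big).$$
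The output is $z+s$.

In the second case, a step with $e_l=1$ multiplies the constant $z$ by $\mathbb Eh_l$ and multiplies $z+s$ by $h_l$. So after each checkpoint, $z$ and $s$ are the two terms of (7).

Taking tensor products over the coordinates gives

$$T=\mathbf L\,\mathbf V_jM_{h_j}\cdots\mathbf V_1M_{h_1}\,\mathbf g.\tag{8}$$

Here $\mathbf g$ is the initial state, $M_h$ is pointwise multiplication by $h$, and $\mathbf L$ is the output map. Both sides are multilinear. So (8) holds for all $h_1,\dots,h_j$ and all $g=P_ug$.

We now choose Hilbert norms for the states after each step. A tensor product of Hilbert space contractions is a contraction, so $\mathbf V_l$ can be checked one coordinate at a time. Coordinates in $u$ carry the $L^2$ norm, for which centering is a contraction.

**Part (a).** Put $\rho=(j+1)/j$ and

$$Q_l(z,s)=|z+s|^2+(j-l)\big(|z|^2+|s|^2/l\big),\qquad1\le l\le j.$$

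After step $l$, use the squared norm $\rho^l\,\mathbb EQ_l(z,s)$. For $l=j$ this is just $\rho^j$ times the squared norm of the output. For $1\le l<j$, expansion gives

$$\begin{aligned}
Q_l(z,s)-\rho\,Q_{l+1}(z,0)&=\frac{|lz+js|^2}{lj},\\
Q_l(z,s)-\rho\,Q_{l+1}(z,s)&=\frac{|lz-s|^2}{lj}+\frac1l\Big(\frac{j-l}{l+1}-\frac1j\Big)|s|^2,\\
Q_l(z,s)-\rho\,Q_{l+1}(0,z+s)&=\frac{j-l}{l(l+1)}\,|lz-s|^2 .
\end{aligned}$$

All three are nonnegative. The mean and the centered part of a state are orthogonal in these norms. The map $V_{l+1}$ sends the mean $(z,s)$ to $(z,0)$ or $(z,s)$, and sends the centered part $(z,s)$ to $(0,z+s)$. It is therefore a contraction.

Each $M_h$ is a contraction too, since it multiplies a vector-valued $L^2(\mu)$ function by a scalar function bounded by $1$.

Finally, $V_1$ sends $(z,0)$ to a state of squared norm $\rho j\|z\|_2^2$. Each coordinate outside $u$ thus contributes a factor of at most $\rho j/\rho^j=\kappa_j$ to $\|T\|_2^2$.

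**Part (b).** For each coordinate $k\notin u$, add a scalar $y$ to the state, initially $1$. Step $l$ multiplies $y$ by the factor of $h_l$ at $x_k^*$, and $V_l$ then subtracts $(1-e_l)\mathbb Es$ from it. This keeps $y=(z+s)(x_k^*)$. With $y$ as the output, (8) computes $T(\cdot,x^*)$.

Use squared norms

$$a_1|y|^2+a_2\|z\|_2^2+a_3\|s\|_2^2.$$

The tensor product is a weighted $\ell^2$ space. On it, $M_h$ is diagonal and its entries are values of $h$, so it is a contraction.

The map $V_l$ is a contraction from weights $(a_1,a_2,a_3)$ to weights $(a_1',a_2',a_3')$ if

$$a_1'\Big(\frac1{a_1}+\frac1{a_3}\Big)\le1,\qquad a_2'\le a_2,\qquad a_3'\Big(\frac1{a_2}+\frac1{a_3}\Big)\le1.\tag{9}$$

To see this, split $z=z_0+z_1$ and $s=s_0+s_1$ into means and centered parts. Cauchy–Schwarz gives

$$a_1'|y-s_0|^2\le a_1|y|^2+a_3|s_0|^2,\qquad a_3'\|z_1+s_1\|_2^2\le a_2\|z_1\|_2^2+a_3\|s_1\|_2^2.$$

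Together with $a_2'\le a_2$, these settle the case $e_l=0$. For $e_l=1$, replace the first inequality by $a_1'\le a_1$ and $a_3'\le a_3$.

After step $l$, take the weights $1.8^{\,j-l}\,(1,\frac{25}{16},\frac54)$. When $j=3$, use $(3,\frac92,\frac92)$ after step $1$ instead. These choices satisfy (9) for steps $2,\dots,j$, and the final norm dominates $|y|$.

Before step $1$, use the same weights as after it. At that point $s=0$, and $V_1$ is a contraction on this subspace because $a_3\le a_2$. The initial squared norm per coordinate is $a_1+a_2$. It equals $7.5$ for $j=3$ and $\frac{41}{16}\,1.8^{\,j-1}$ otherwise. Since $1.97^3>7.6$ and $1.97^4>15$, it is always at most $1.97^{\max(j,3)}$. ∎

### A.2 Proof of Lemma 4

For $j=1$, take $F=x_1x_2$ and $h=x_2$. Under $w=1-tx_2$, equation (2) gives $\psi=w$, so $R_1(h)=-1$.

Now let $j\ge2$, $b=\lceil\log_2j\rceil$ and $N=2^b$. Split the coordinates $2,\dots,n+1$ into a set $Y$ of size $b$ and a set $Z$ of size $n-b$. The block $Z$ produces the growth, and the block $Y$ removes the terms that could cancel it. We work first with complex weights.

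**The block $Z$.** Choose $\theta$ with $\cos^2\theta=j/(j+1)$, and put

$$H=\prod_{k\in Z}(\cos\theta+ix_k\sin\theta).$$

Then $|H|=1$. Its $j$th power under $\diamond$ is

$$H^{\diamond j}=\prod_{k\in Z}\cos^{j-1}\theta\,(\cos\theta+ijx_k\sin\theta),$$

which has constant modulus $\kappa_j^{(n-b)/2}$.

**The block $Y$.** There is a function $G(x_Y)$ with

$$|G|\le1,\qquad\mathbb EG=\tfrac14,\qquad\mathbb EG^m=0\quad(2\le m\le N).\tag{10}$$

To construct it, let its $N$ values $\zeta_1,\dots,\zeta_N$ be defined by

$$\prod_{l=1}^N(1-\zeta_lt)=\sum_{k=0}^N\frac{(-Nt/4)^k}{k!}.$$

For $|t|\le1$, the right side differs from $e^{-Nt/4}$ by at most $(e/4)^N<e^{-N/4}$. So it has no zero there, and $|\zeta_l|<1$. Its logarithm is $-Nt/4+O(t^{N+1})$, which gives the moments in (10).

**Isolating one term.** Let $\chi=\prod_{k\in Y}x_k$. For small complex $t,\alpha,\eta$, put

$$W=1-tGH,\qquad D=(\alpha G+\eta\chi)H,\qquad w=W-x_1D.$$

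Then $\mathbb Ew=\mathbb EW$. Up to terms of degree at least four in $(\alpha,\eta)$,

$$q_v=W_{[v]}^{-1}+D_{[v]}^2W_{[v]}^{-3}.$$

By (2), the function $(\mathbb Ew)\psi$ equals $W$ at $\alpha=\eta=0$ and has no terms linear in $(\alpha,\eta)$. Its coefficient $\varphi$ of $\alpha\eta$ therefore satisfies

$$P_v\big[\varphi/W_{[v]}\big]=-2P_v\big[(GH)_{[v]}\,(\chi H)_{[v]}\,W_{[v]}^{-2}\big]\qquad(v\subseteq Y\cup Z).\tag{11}$$

For $v=\emptyset$ this says $\mathbb E\varphi=0$. Since $W=1$ at $t=0$, these equations determine the coefficients of $\varphi$ in $t$ one after another.

We look for a solution $\varphi=\chi\,\phi(x_Z)$ modulo $t^{j-1}$. If $v\not\supseteq Y$, both sides of (11) vanish. If $v=Y\cup v'$ with $v'\subseteq Z$, the projection on $Y$ retains $\chi$ and averages the remaining factors over $x_Y$. By (10), modulo $t^{j-1}$,

$$\mathbb E_{x_Y}\frac1{1-tGH_{[v']}}\equiv1+\frac t4H_{[v']},\qquad \mathbb E_{x_Y}\frac G{(1-tGH_{[v']})^2}\equiv\frac14 .$$

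So (11) reduces to $\phi\diamond(1+tH/4)\equiv-\frac12H\diamond H$. This is solved by

$$\phi=-\frac12\sum_{l=2}^j(-t/4)^{l-2}H^{\diamond l}.$$

The coefficient of $\alpha\eta t^{j-2}$ in $(\mathbb Ew)\psi$ is thus $\pm8\cdot4^{-j}\chi H^{\diamond j}$.

**Choosing the model.** Let $\Theta$ be the conjugate of $H^{\diamond j}$ divided by its modulus. Either $F_0=\operatorname{Re}\Theta$ or $F_0=\operatorname{Im}\Theta$ satisfies

$$|\mathbb E[F_0H^{\diamond j}]|\ge\tfrac12\kappa_j^{(n-b)/2}.$$

Take $F=x_1\chi F_0$ and $h=1-w$. By Lemma 2, the coefficient of $\alpha\eta t^{j-2}$ in the polynomial $R_j(h)$ has modulus at least $4^{-j}\kappa_j^{(n-b)/2}$. On the torus $|t|=|\alpha|=|\eta|=1/3$ we have $\|h\|_\infty\le1$. Cauchy's estimate gives a point on it with

$$|R_j(h)|\ge12^{-j}\kappa_j^{(n-b)/2}.$$

**Returning to real weights.** The function

$$\vartheta\mapsto R_j\big(\operatorname{Re}(e^{i\vartheta}h)\big)=R_j\big(\tfrac12e^{i\vartheta}h+\tfrac12e^{-i\vartheta}\bar h\big)$$

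has $j$th Fourier coefficient $2^{-j}R_j(h)$. So some real function bounded by $1$ gives $|R_j|\ge24^{-j}\kappa_j^{(n-b)/2}$. Inequality (4) finishes the proof. ∎

### A.3 Proof of Theorem 1

Let $n=d-1$ and $\epsilon=a2^{-d/2}$ with $a>0$ fixed. Let $w=1-h$ have error at most $\epsilon$. All $o(1)$ terms below are uniform in the bins, $\mu$, $h$ and the point of evaluation.

**Degrees three and higher.** Apply (1) and Lemma 3(b) with $u=\{1\}$ and $\gamma=\xi$. The part of $\psi$ of degree $j\ge3$ is bounded everywhere by $(2\epsilon\cdot1.97^{n/2})^j$. These bounds sum to $o(1)$.

**Lower degrees.** Let $\nu=\xi^2\mu_1$, a probability distribution for $x_1$. Let $\zeta(x_1)$ have mean $0$ and variance $1$ under $\nu$. Write $h=U+\zeta D$, where $U$ and $D$ do not depend on $x_1$. Then $U^2+D^2=\mathbb E_1[\xi^2h^2]\le\epsilon^2$.

Modulo terms of degree at least three,

$$q_v\equiv\frac1{1-U_{[v]}}+D_{[v]}^2.$$

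Substitution in (2) shows that, to the same order,

$$\psi\equiv\frac{1-U}{1-\mathbb EU}-\sum_{v\ne\emptyset}P_v\big[D_{[v]}^2\big].$$

Combining this with the bound on higher degrees gives

$$\psi=1-D\diamond D+o(1).\tag{12}$$

**Safe values.** Fix $x^*$, and let $D^v$ be the function of $x_v$ obtained from $D$ by fixing the other coordinates at $x^*$. Expanding the product of the factors (5) and using bilinearity,

$$(D\diamond D)(x^*)=\sum_{v\subseteq\{2,\dots,d\}}(-1)^{|v|}\,\|P_vD^v\|_2^2.$$

Each squared norm is at most $\epsilon^2$, and $2^{n-1}$ of the signs are positive. So

$$\psi\ge1-2^{n-1}\epsilon^2-o(1)=1-a^2/4-o(1).$$

Thus $a2^{-d/2}$ is safe for every fixed $a<2$ and all large $d$.

**The example.** Here $D=\epsilon\operatorname{Re}\prod_{k\ge2}g(x_k)$ with $g(x)=e^{i\pi\operatorname{sgn}(x)/2}$. With $m=2d^2+1$ bins, $\mathbb Eg=1/m$ and $\mathbb Eg^2=2/m-1$. By (5),

$$(g\diamond g)(0)=2-\frac2m+\frac1{m^2},\qquad(g\diamond\bar g)(0)=\frac1{m^2}.$$

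Therefore

$$(D\diamond D)(0)=\frac{\epsilon^2}2\Big[\Big(2-\frac2m+\frac1{m^2}\Big)^n+m^{-2n}\Big]=\frac{a^2}4+o(1).$$

For $a>2$ and large $d$, (12) gives $\psi(0)<0$. By Lemma 2, the slope of the stated model is a positive multiple of $\psi(0)$. ∎

### A.4 Proof of Theorem 2

**Upper bound.** Let $n=d-|u|$. Equation (1), Lemma 3(a) and the monotonicity of $\kappa_j$ give $\|K_j\|_2\le(2\epsilon)^j\kappa_j^{n/2}\|\gamma\|_2$. Since $K_0=P_u\gamma$, duality yields

$$\|f_u^w-P_uF\|_2\le\|F\|_2\sum_{j\ge1}(2\epsilon)^j\kappa_j^{n/2}\le\|F\|_2\,\Phi_n(4\epsilon).\tag{13}$$

**Lower bound.** We must turn a large Taylor coefficient into a large value at a real weight. We use V. Markov's coefficient inequality [14] in the following form. If a real polynomial has degree at most $J$ and is bounded by $1$ in absolute value on $[-1,1]$, then its coefficient of $t^j$ is at most $J^j/j!$ in absolute value.

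Set $B=2^{16}$, $c=(6B)^{-4}$ and $\delta=c\epsilon$. Choose $j$ with

$$\Phi:=\Phi_n(\delta)=\delta^j\kappa_j^{n/2}.$$

If $j\ge2$, comparison with the first term gives $\kappa_j^{n/2}\ge\delta^{1-j}\ge2^j$. By (4), $\lceil\log_2j\rceil\le n$. So Lemma 4 applies in every case. Take its $F$ and $h$.

By (3), $\kappa_{5j}>2\kappa_j$. Maximality of $j$ then gives $2^{n/2}\le\delta^{-4j}$. For $l\ge128j$ we have $\kappa_l/\kappa_j\le l/j\le2^{l/(16j)}$, and so

$$\kappa_l^{n/2}\le\delta^{-l/4}\kappa_j^{n/2}.$$

For such $l$ and $|t|\le B\delta$, inequality (6) and $3B\delta^{1/4}\le1/2$ give

$$|R_l(h)\,t^l|\le(3B\delta^{3/4})^l\kappa_j^{n/2}\le2^{-l}\delta^{l/2}\kappa_j^{n/2}\le2^{-l}\Phi.$$

Thus on $[-B\delta,B\delta]$, the function $R(th)$ is within $\Phi$ of its Taylor polynomial $p$ of degree $J=128j$. Since $J^j/j!\le348^j$, Markov's inequality and Lemma 4 give

$$\max_{t\in[-B\delta,B\delta]}|p(t)|\ge\Big(\frac B{348\cdot48}\Big)^j\Phi\ge3\Phi.$$

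Hence $|R(th)|\ge2\Phi$ for some real $t$ with $|t|\le B\delta\le\epsilon$. For $w=1-th$ we have $0<\mathbb Ew\le2$, so

$$\|f_1^w-P_{\{1\}}F\|_2\ge|\sigma(F,w)-\sigma(F,1)|\ge\Phi.\qquad∎$$

### A.5 Proofs of the Corollaries

**Corollary 2.1.** We have $\kappa_j\le1.195^j$ for every $j\ne4$. This is checked directly for $j=1,2,3,5$. It follows for larger $j$ because $\kappa_{j+1}/\kappa_j\le(j+2)/(j+1)\le7/6$ when $j\ge5$. Also $1.195^4<2.048=\kappa_4$, so $1.195\,\beta^2<1$.

At $\epsilon=a\beta^n$ we therefore have

$$\epsilon^4\kappa_4^{n/2}=a^4,\qquad\sum_{j\ne4}(3\epsilon)^j\kappa_j^{n/2}=o(1).$$

The upper bound follows from (13). For the lower bound, take $F$ and $h$ from Lemma 4 with $j=4$, and put $w=1-\epsilon h$. Then (6) gives $|R(\epsilon h)|\ge(a/48)^4-o(1)$, and $\mathbb Ew\to1$. The equivalence follows because $\Delta_n$ is nondecreasing in $\epsilon$.

If $\epsilon_n/\beta^n\to\infty$, this lower bound and Lemma 2 give weights with $\|\psi-1\|_1\to\infty$. Since $\mathbb E\psi=1$, the model $\mathbf 1\{x_1=1,\ \psi<1\}$ has slope

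$$\tfrac12\mathbb E[\psi\mathbf 1_{\psi<1}]\le\tfrac12-\tfrac14\|\psi-1\|_1.\qquad∎$$

**Corollary 2.2.** Put $\Gamma(\lambda)=\max_{j\ge1}(\frac12\log\kappa_j-j\lambda)$. This is finite and convex on $(0,\infty)$, hence continuous, and $\Phi_n(e^{-\lambda n})=e^{n\Gamma(\lambda)}$. The constants in Theorem 2 change $\lambda$ by $O(1/n)$, which proves the first claim.

Since $\kappa_j\sim j/e$, as $\lambda\to0$ the maximum occurs at $j\sim1/(2\lambda)$, and

$$\Gamma(\lambda)=\tfrac12\log\frac1{2e^2\lambda}+o(1).$$

Taking $\lambda=(\log(1/\epsilon)+O(1))/n$ proves the second claim. ∎

**Corollary 2.3.** Theorem 2 gives a model $F_0$ and a weight $w$ on $n+1$ bits whose slope $\Sigma$ satisfies $|\Sigma|\ge\Phi-1\ge\Phi/2\ge1/\epsilon$. Add a bit $x_d$, and put

$$F=x_dF_0,\qquad w_\pm=w\cdot(1\pm x_d/\Sigma).$$

Both weights have error at most $3\epsilon$. Under $w_\pm$, the bit $X_d$ is independent of the others and has mean $\pm1/\Sigma$. Products of pure effects on independent blocks are pure, so the slopes of $F$ are $\pm1$.

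The two distributions differ only in the bias of $X_d$. With $s=1/|\Sigma|\le1/4$, their Kullback–Leibler divergence is

$$s\log\frac{1+s}{1-s}\le3s^2.$$

A test on $N$ samples that succeeds with probability $2/3$ under both requires total variation distance at least $1/3$. Pinsker's inequality then gives $3Ns^2\ge2/9$, so $N\ge2\Sigma^2/27\ge\Phi^2/54$. ∎
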